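\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{condition}{Condition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\tr}{\mathrm{tr}}
\numberwithin{equation}{section}

\title{\bf A short proof of a corrected limit theorem for multi-resolution subsampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multi-resolution optimal subsampling (MROSS) fits a linear classifier to $n$ observations from a pilot sample of size $r_0$, a subsample of size about $r$, and a few summary statistics. The main theorem of the 2024 preprint of Chen, Dette and Yu asserts that this estimator is asymptotically normal. Under their assumptions alone, we give a short elementary proof that the estimation error is a sum of terms that are i.i.d.\ given the pilot, up to $o_P(r^{-1/2})$. When the variance does not degenerate, their normal limit then holds if and only if a Lindeberg condition does, and that condition is automatic for summary functions of linear growth. Their recommended summary function makes the variance degenerate. For that function, with logistic loss, continuous sub-Gaussian covariates, overlapping classes and a standard pilot and threshold, the limit holds if and only if $rr_0/n\to0$. Two examples show that the theorem is false as printed, so these provisos cannot be removed.
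\end{abstract}

\section{Introduction}\label{sec:intro}

Training a classifier on a very large dataset requires repeated passes through the data, and subsampling is a standard way to avoid them. Local case-control sampling \citep{FH14} and optimal subsampling \citep{WZM18} retain the informative observations with high probability and discard most of the others.

A second line of work recovers part of the discarded information from full-data averages, which cost only one pass. \citet{FLLQ22} use such averages through empirical likelihood, \citet{SWW23} through the generalized method of moments, and \citet{SW24} through a Newton step. The MROSS procedure of \citet{CDY24}, henceforth CDY, replaces the points that are easy to classify by two centroids, samples from the other points, and adjusts the sampling weights to reproduce the average of a summary function $g$. Its main guarantee is Theorem~3 of CDY, a central limit theorem conditional on a pilot sample. Several features complicate the analysis. The inclusion probabilities can be very small and depend on all the data, the adjusted weights can be negative, and only four moments are assumed.

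\textbf{Our contribution:} We derive the limit theory from one variance bound: a subsample average of a square-integrable function has error $o_P(r^{-1/4})$. Every second-order term contains two such errors and is therefore $o_P(r^{-1/2})$. This gives a linear representation of the estimator under the assumptions of CDY (Theorem~\ref{thm:rep}), and the Lindeberg--Feller theorem finishes the argument (Theorem~\ref{thm:clt}). There is no separate consistency proof, no uniform law of large numbers and no exponential inequality. The centroid terms, for which CDY establish a uniform approximation lemma, are bounded by the triangle inequality. The whole proof is in Sections~\ref{s:lem}--\ref{s:clt}.

The printed statement of CDY cannot be proved, because it is false (Section~\ref{sec:ex}). We prove its conclusion under provisos that are necessary as well as sufficient in two cases. The first covers every $g$ with nondegenerate variance, including every fixed $g$ for which the statement makes sense (Corollary~\ref{cor:nondeg}). The second is the pilot-dependent $g$ recommended by CDY, for logistic loss with regular covariates and tuning (Corollary~\ref{cor:logit}). Other degenerate cases are covered under a scale condition, Condition~\ref{c:scale}.

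The individual devices are known. Identity \eqref{eq:calib} is the usual residual form of a calibration estimator \citep{DS92}. Multiplying two errors of quarter-power order is familiar from semiparametric estimation \citep{CCD18}. Localization by convexity follows \citet{HP93}, and coupling Poisson samples through common uniform variables goes back to \citet{BEJ72}. \citet{SWW23} and \citet{SW24} showed for their own estimators that score-based summaries can beat the rate $r^{-1/2}$ and reach the full-data variance. The same effect drives Example~\ref{ex:one}.

All references to CDY concern the main text of the 2024 preprint. We have not seen its online supplement, which contains the proofs, or the text of the journal version \citep{CDY25}. We use no result from any of them.

\section{Problem setups}\label{sec:setup}

\subsection{Linear classification}

Let $Z=(X,Y)\in\R^d\times\{-1,1\}$ have law $P$. The first coordinate of $X$ is $1$, so $\|X\|\ge1$. Let $\phi$ be a convex non-increasing loss and let $\theta_t$ minimize $\E\phi(YX^\top\theta)$. Write $Pf=\int f\,dP$ and $\|f\|_q=(P\|f\|^q)^{1/q}$, and put
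\begin{gather*}
\psi_\theta(x,y)=\dot\phi(yx^\top\theta)\,yx,\qquad \psi=\psi_{\theta_t},\qquad
\dot\psi(x,y)=\ddot\phi(yx^\top\theta_t)\,xx^\top,\\
J=P\dot\psi,\qquad \Sigma=P(\psi\psi^\top).
\end{gather*}

\begin{condition}\label{c:model}
We have $P\|X\|^4<\infty$ and $P\psi=0$, and $J$ and $\Sigma$ are positive definite. The derivative $\dot\phi$ is bounded by $L_0$ and is $L_1$-Lipschitz. For $P$-almost all $(x,y)$, the map $\theta\mapsto\ddot\phi(yx^\top\theta)$ is $L_2(x,y)$-Lipschitz on a fixed ball around $\theta_t$, where $PL_2^4<\infty$.
\end{condition}

\subsection{Multi-resolution subsampling framework}

The data consist of two independent i.i.d.\ samples from $P$: a pilot sample of size $r_0$ and a main sample $Z_1,\dots,Z_n$. Their empirical measures are $P_0$ and $P_n$. The pilot determines an estimate $\hat\theta$, a threshold $C>0$, a summary function $g(x,y)$ of fixed dimension with first coordinate $1$, and a matrix $A$. Here $A=I_d$ for $L$-optimal sampling, and $A$ is the inverse of the pilot Hessian at $\hat\theta$ for $A$-optimal sampling. Integrals against $P$ hold the pilot fixed. Define
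\begin{gather*}
S=\{(x,y):yx^\top\hat\theta\le C\},\qquad T=\{(x,y):|x^\top\hat\theta|\ge C\}\supset S^c,\\
\Pi(x,y)=|\dot\phi(yx^\top\hat\theta)|\,\|Ax\|,\qquad m=P(\Pi\I_{T^c}),\qquad \hat m=P_n(\Pi\I_{T^c}).
\end{gather*}
Let $\omega_1,\dots,\omega_n$ be independent uniform variables on $(0,1)$, independent of the data. A point $Z_i\in S$ is selected when $\delta_i=\I(\omega_i\le\pi_i)$ equals one, where $1/\pi_i=\max\{1,n\hat m/(r\Pi(Z_i))\}$. Set
\[
Qf=\frac1n\sum_{i:Z_i\in S}\frac{\delta_i}{\pi_i}f(Z_i),\qquad
\mu=\{Q(gg^\top)\}^{-1}\{Qg-P_n(g\I_S)\}.
\]
Let $n_\pm$ and $\bar X_\pm$ be the number and the centroid of the points outside $S$ with label $\pm1$, and put $\Gamma(\theta)=\{n_+\psi_\theta(\bar X_+,1)+n_-\psi_\theta(\bar X_-,-1)\}/n$. With $\alpha=r_0/(n+r_0)$, the MROSS estimator $\tilde\theta$ (Algorithm~1 of CDY) is a root of
\begin{equation}\label{eq:ee}
\Lambda(\theta)=\alpha P_0\psi_\theta+(1-\alpha)\big[Q\{(1-\mu^\top g)\psi_\theta\}+\Gamma(\theta)\big].
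\end{equation}

\begin{condition}\label{c:pilot}
(i) $r_0\to\infty$, $r_0/r\to0$ and $r/n\to0$.
(ii) $\dot\phi(C)<0$ and $1/|\dot\phi(C)|=o_P(\sqrt{r_0})$.
(iii) $\tau:=P\{(\|X\|+\|g\|)\I_T\}=o_P(r^{-1/2})$.
(iv) With $G=P(gg^\top\I_S)$, the quantities $\|g\|_4$, $\|G^{-1}\|$, $\|A\|$ and $\|A^{-1}\|$ are $O_P(1)$.
\end{condition}

Conditions~\ref{c:model} and~\ref{c:pilot} follow from the hypotheses of Theorem~3 of CDY, namely their Conditions~1--3 and~7 with $r_0/r\to0$ and $r\log^2(n)/n\to0$. We read the moment and definiteness requirements in their Condition~7(v) in the usual asymptotic sense, as the bounds on $\|g\|_4$ and $\|G^{-1}\|$ in (iv). Their tail assumptions are (iii) with squared norms, and these imply (iii) because $\|X\|,\|g\|\ge1$. Their pilot satisfies $\E\|\hat\theta-\theta_t\|^2=O(1/r_0)$. With probability tending to one, its Hessian is therefore within $\|\hat\theta-\theta_t\|P_0(L_2\|X\|^2)=o_P(1)$ of $P_0\dot\psi=J+o_P(1)$, which gives the bounds on $A$. We need neither the factor $\log^2 n$ nor their assumption on $\max_i\|X_i\|$.

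The variance is built from the residual of $\psi$ after projection on $g$. Let
\[
B=G^{-1}P(g\psi^\top\I_S),\qquad R=(\psi-B^\top g)\I_S,\qquad \xi=R\,\I_{T^c},\qquad s=\|R\|_4 .
\]
Then $P(Rg^\top)=0$, and $B$ and $s$ are $O_P(1)$. Let $w=m/(r\Pi)$ on $S$ and $w=0$ elsewhere, and put
\[
V=P(w\,\xi\xi^\top),\qquad v=\lambda_{\min}(V).
\]
For $A=I_d$, $V$ is the matrix $V_{I,C}$ of CDY, and the conclusion of their theorem is
\begin{equation}\tag{N}\label{N}
(J^{-1}VJ^{-1})^{-1/2}(\tilde\theta-\theta_t)\rightsquigarrow N(0,I_d).
\end{equation}
Here $\rightsquigarrow$ means that the conditional law given the pilot converges weakly, in probability. For a random $a\ge0$, the symbols $O_P(a)$ and $o_P(a)$ stand for $a\,O_P(1)$ and $a\,o_P(1)$.

\section{Asymptotic properties of MROSS}\label{sec:main}

\subsection{A linear representation}

The following lemma is the variance bound on which the argument rests.

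\begin{lemma}[Subsample averages]\label{lem:Q}
Let Conditions~\ref{c:model} and~\ref{c:pilot} hold, and let $f$ be a vector- or matrix-valued function, possibly depending on the pilot. Then $Q\|f\|=O_P(\|f\|_1)$, and both $Qf-P_n(f\I_S)$ and $Qf-Pf$ are $o_P(r^{-1/4}\|f\|_2)$.
\end{lemma}

The indicators $\delta_i$ are dependent through $\hat m$. Replacing $\hat m$ by $m$ leads to
\[
1/\pi_i^*=\max\{1,nw(Z_i)\},\qquad \delta_i^*=\I(\omega_i\le\pi_i^*),\qquad
\zeta_i=\frac1n\Big(\frac{\delta_i^*}{\pi_i^*}-1\Big)\xi(Z_i).
\]
Given the pilot, the $\zeta_i$ are i.i.d.\ and centered.

\begin{theorem}[Linear representation]\label{thm:rep}
Under Conditions~\ref{c:model} and~\ref{c:pilot}, the function \eqref{eq:ee} has a root with probability tending to one. Uniformly over all its roots $\tilde\theta\in\R^d$,
\[
\tilde\theta-\theta_t=-(1-\alpha)J^{-1}\Big(\sum_{i=1}^n\zeta_i+P_n\psi\Big)
+o_P\Big(\frac{s}{\sqrt r}+\frac1{\sqrt n}\Big)+O_P(\tau).
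\]
In particular, the remainder is $o_P(r^{-1/2})$.
\end{theorem}

\subsection{Asymptotic normality}

Statement \eqref{N} divides by $V^{1/2}$, but the assumptions of CDY give no lower bound on $V$. They allow $V$ to be singular. The next condition compares $V$ with the remainder above.

\begin{condition}\label{c:scale}
With probability tending to one $v>0$. Moreover, $s^2/r=O_P(v)$ and $\tau^2=o_P(v)$.
\end{condition}

With $z=\|V^{-1/2}\xi\|$, consider the two statements
\begin{gather}
\ell(\eta):=P\{wz^2\,\I(wz>\eta)\}=o_P(1)\quad\text{for every }\eta>0,\tag{L}\label{L}\\
1/(nv)=o_P(1).\tag{F}\label{F}
\end{gather}
The first is a Lindeberg condition. The second says that the variance of the full-data estimator is negligible in comparison with $V$.

\begin{theorem}[Asymptotic normality]\label{thm:clt}
Under Conditions~\ref{c:model}--\ref{c:scale}, any two of \eqref{N}, \eqref{L} and \eqref{F} imply the third. Moreover, \eqref{L} alone implies \eqref{N} with $V$ replaced by $V+\Sigma/n$.
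\end{theorem}

If $v$ is of order at least $1/r$, as for an ordinary subsample estimator, then Condition~\ref{c:scale} and \eqref{F} are automatic.

\begin{corollary}[Nondegenerate variance]\label{cor:nondeg}
Let Conditions~\ref{c:model} and~\ref{c:pilot} hold, and suppose that $1/(rv)=O_P(1)$. The latter is true whenever $g$ is a fixed function and $V$ is invertible with probability tending to one. Then \eqref{N} holds if and only if \eqref{L} does. In particular, \eqref{N} holds if $\sup_{x,y}\|g(x,y)\|/\|x\|=O_P(1)$, or if $r_0^3=O(r^2)$.
\end{corollary}

\subsection{Summary statistics based on the pilot score}

CDY recommend $g=g_{\hat\theta}$, where $g_\theta=(1,y,\psi_\theta^\top)^\top$. The residual then shrinks with the pilot error $\Delta=\|\hat\theta-\theta_t\|$. This is why Theorem~\ref{thm:rep} keeps the factor $s$ in the remainder.

\begin{lemma}\label{lem:score}
Let Conditions~\ref{c:model} and~\ref{c:pilot} hold with $g=g_{\hat\theta}$ and $\Delta=o_P(1)$. Then $\|R(x,y)\|\le O_P(\Delta)\|x\|^2$ uniformly in $(x,y)$. Suppose also that for no unit vectors $u_1,u_2$ is $u_1^\top\dot\psi u_2$ almost surely a linear combination of the coordinates of $g_{\theta_t}$. Then $\Delta^2=O_P(rv)$.
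\end{lemma}

\begin{corollary}[Logistic loss]\label{cor:logit}
Let Conditions~\ref{c:model} and~\ref{c:pilot} hold with the logistic loss and $g=g_{\hat\theta}$. Suppose that the non-constant covariates are sub-Gaussian with a Lebesgue density, that $0<\Pr(Y=1\mid X)<1$, and that $\theta_t$ has a nonzero slope. Suppose also that $\sqrt{r_0}\Delta$ and its reciprocal are $O_P(1)$, and that $C\ge c\log r$ for a constant $c>0$. Then \eqref{N} holds if and only if $rr_0/n\to0$. With $V+\Sigma/n$ in place of $V$, it holds without this restriction.
\end{corollary}

The thresholds and sample sizes proposed in Lemma~3(i) of CDY satisfy $C\ge c\log r$.

\section{Two counterexamples}\label{sec:ex}

In both examples $X=(1,U)^\top$, the labels follow the logistic model with $\theta_t=(0,1)^\top$, the loss is logistic, and $A=I_2$. The pilot estimate maximizes the pilot likelihood over $\Theta=\{\theta:\|\theta-\theta_t\|\le1/2\}$. Section~\ref{s:ex} verifies that each example satisfies all hypotheses of Theorem~3 of CDY and violates \eqref{N}.

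\begin{example}[The variance $V$ is too small]\label{ex:one}
Let $U\sim N(0,1)$, $g=g_{\hat\theta}$, $C=\frac14\log r_0$, $r=r_0^2$ and $n=r_0^3$. Then \eqref{L} holds and \eqref{F} fails. The omitted term $\Sigma/n$ has the same order as $V$.
\end{example}

\begin{example}[The variance $V$ is too large]\label{ex:two}
For $j\ge1$ let $a_j=2^{2^j}$ and $t_j=12\log a_j$. Let $U=t_j$ with probability $a_j^{-18}$, and put the remaining mass at $0$. Take the fixed function $g=(1,Ye^{U/3})^\top$, and let $k\to\infty$ with
\[
C=t_k+1,\qquad r_0=a_k^{26},\qquad r=a_k^{29},\qquad n=r^2.
\]
Then \eqref{F} holds and \eqref{L} fails. The cell $\{U=t_k,Y=1\}$ carries a fixed share of $\tr(V)$, although the subsample rarely contains any of its points.
\end{example}

\section{Concluding remarks}

The threshold in MROSS keeps every weight $1/(n\pi_i)$ of order $o_P(r^{-1/2})$. Together with the tail assumption, this is enough to linearize the estimator. The matrix $V+\Sigma/n$ is the safer basis for confidence sets, since under Conditions~\ref{c:model}--\ref{c:scale} and \eqref{L} it is valid whether or not \eqref{F} holds. We do not claim that Condition~\ref{c:scale} is necessary. When it fails, Theorem~\ref{thm:rep} still applies, but it does not decide \eqref{N}.

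\bigskip
\begin{center}{\large\bf SUPPLEMENTARY MATERIAL}\end{center}
\setcounter{section}{0}
\renewcommand{\thesection}{S.\arabic{section}}
\renewcommand{\theHsection}{S.\arabic{section}}

Throughout, $b=r^{-1/4}$, and $\E_0$ and $\var_0$ are conditional on the pilot. We repeatedly use Markov's inequality in the form $D=O_P(\E(D\mid\mathcal G))$, valid for any $D\ge0$ and any $\sigma$-field $\mathcal G$.

\section{Proof of Lemma~\ref{lem:Q}}\label{s:lem}

The first claim follows from $\E_0Q\|f\|=P(\|f\|\I_S)$. Since $|\dot\phi|$ is non-increasing,
\begin{equation}\label{eq:weight}
\frac1{r\Pi(x,y)}\le\frac{\varepsilon}{\|x\|}\le\varepsilon\quad\text{on }S,\qquad\text{where }
\varepsilon=\frac{\|A^{-1}\|}{r|\dot\phi(C)|}=o_P\Big(\frac{\sqrt{r_0}}r\Big)=o_P(b^2).
\end{equation}
From $\Pi\le L_0\|A\|\|x\|$ we get $m=O_P(1)$ and $\hat m-m=O_P(n^{-1/2})$. Given both samples, $Qf-P_n(f\I_S)$ has second moment
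\[
\frac1{n^2}\sum_{i:Z_i\in S}\Big(\frac1{\pi_i}-1\Big)\|f(Z_i)\|^2\le\hat m\varepsilon\,P_n\|f\|^2=o_P(b^2\|f\|_2^2).
\]
Finally, $(P_n-P)(f\I_S)=O_P(n^{-1/2}\|f\|_2)$, and $\|P(f\I_{S^c})\|\le\tau^{1/2}\|f\|_2$ because $P(T)\le\tau$. Both terms are $o_P(b\|f\|_2)$. \qed

\section{Proof of Theorem~\ref{thm:rep}}\label{s:rep}

Let $\rho$ denote any term of order $o_P(b^2s+n^{-1/2})+O_P(\tau)$. By Lemma~\ref{lem:Q}, $Q(gg^\top)$ is within $o_P(1)$ of $P(gg^\top)\succeq G$, so its inverse is $O_P(1)$. The same lemma and the triangle inequality give
\begin{equation}\label{eq:small}
\mu=o_P(b),\qquad \sup_\theta\|\Gamma(\theta)\|\le L_0P_n(\|X\|\I_{S^c})=O_P(\tau).
\end{equation}

\emph{Step 1: the value at $\theta_t$.} The definition of $\mu$ says that $Q\{(1-\mu^\top g)g\}=P_n(g\I_S)$. Since $\psi=R+B^\top g$ on $S$, it follows that
\begin{equation}\label{eq:calib}
Q\{(1-\mu^\top g)\psi\}=(Q-P_n)R+P_n(\psi\I_S)-Q(Rg^\top)\mu .
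\end{equation}
We have $P(Rg^\top)=0$ and $\|Rg^\top\|_2\le s\|g\|_4$, so the last term is $o_P(bs)\,o_P(b)$. Replacing $R$ by $\xi$ and $\psi\I_S$ by $\psi$ in the other terms costs $O_P(\tau)$, because both differences have $L^1(P)$ norm $O_P(\tau)$. Also $\alpha P_0\psi=O_P(\sqrt{r_0}/n)=o_P(n^{-1/2})$. Hence
\begin{equation}\label{eq:value}
\Lambda(\theta_t)=(1-\alpha)\{(Q-P_n)\xi+P_n\psi\}+\rho=o_P(bs)+O_P(n^{-1/2}+\tau)=o_P(b).
\end{equation}

\emph{Step 2: the roots.} In terms of the positive measure $M=\alpha P_0+(1-\alpha)Q$,
\[
\Lambda(\theta)=M\psi_\theta-(1-\alpha)\{Q(\psi_\theta g^\top)\mu-\Gamma(\theta)\}.
\]
The map $\theta\mapsto Q(\psi_\theta g^\top)\mu$ is bounded by $L_0\|\mu\|Q(\|X\|\|g\|)=o_P(b)$, and it is Lipschitz with constant $L_1\|\mu\|Q(\|X\|^2\|g\|)=o_P(b)$. For small $h$, Condition~\ref{c:model} gives
\begin{equation}\label{eq:taylor}
\|\psi_{\theta_t+h}-\psi-\dot\psi h\|\le L_2\|X\|^2\|h\|^2 .
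\end{equation}
Here $M(L_2\|X\|^2)=O_P(1)$. Moreover $M\dot\psi=J+o_P(b)$, by Lemma~\ref{lem:Q} and $\alpha(P_0-P)\dot\psi=O_P(\sqrt{r_0}/n)$. Therefore, uniformly in $\|h\|\le b$,
\begin{equation}\label{eq:local}
\Lambda(\theta_t+h)=\Lambda(\theta_t)+Jh+O_P(b\|h\|+\tau)=Jh+o_P(b).
\end{equation}
On all of $\R^d$, $\Lambda(\theta)$ is uniformly within $o_P(b)$ of $M\psi_\theta$, which is the gradient of a convex function. Thus, uniformly over unit vectors $u$ and $t\ge b$,
\[
u^\top\Lambda(\theta_t+tu)\ge u^\top\Lambda(\theta_t+bu)-o_P(b)\ge b\{\lambda_{\min}(J)-o_P(1)\}.
\]
With probability tending to one the right side is positive, and then every root lies in the ball $\|\theta-\theta_t\|<b$. On that event a root exists, because $\Lambda$ is the gradient of a $C^1$ function whose minimum over the closed ball cannot lie on the boundary. At any root $\theta_t+h$, \eqref{eq:local} yields $\|h\|=O_P(\|\Lambda(\theta_t)\|+\tau)$, so $b\|h\|=\rho$ by \eqref{eq:value}. A second use of \eqref{eq:local} gives
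\begin{equation}\label{eq:root}
\tilde\theta-\theta_t=-J^{-1}\Lambda(\theta_t)+\rho .
\end{equation}

\emph{Step 3: replacing $\hat m$ by $m$.} Given both samples, the variables $\delta_i/\pi_i-\delta_i^*/\pi_i^*$ with $Z_i\in S$ are independent and centered. By \eqref{eq:weight}, their variances are
\[
\frac1{\pi_i}+\frac1{\pi_i^*}-\frac{2\min(\pi_i,\pi_i^*)}{\pi_i\pi_i^*}
=\Big|\frac1{\pi_i}-\frac1{\pi_i^*}\Big|\le n\varepsilon|\hat m-m| .
\]
So $(Q-P_n)\xi-\sum_i\zeta_i$ has conditional second moment at most $\varepsilon|\hat m-m|P_n\|\xi\|^2=o_P(b^4s^2)$, and it is a term of type $\rho$. Combine this with \eqref{eq:value} and \eqref{eq:root}. \qed

\section{Proof of Theorem~\ref{thm:clt}}\label{s:clt}

We use the Lindeberg--Feller theorem \citep[Section~XV.6]{F71} in the following vector form. If $D_{n1},\dots,D_{nn}$ are i.i.d.\ and centered with $n\var(D_{n1})\to I_d$, then their sum converges in law to $N(0,I_d)$ if and only if $n\E\{\|D_{n1}\|^2\I(\|D_{n1}\|>\eta)\}\to0$ for all $\eta>0$. We apply it given the pilot, along subsequences on which the relevant convergences in probability hold almost surely. By Markov's inequality, an $o_P(1)$ term is also conditionally negligible, in probability.

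For positive definite $K$, the matrix $(J^{-1}KJ^{-1})^{-1/2}J^{-1}K^{1/2}$ is orthogonal. So \eqref{N} with $K$ in place of $V$ is equivalent to $K^{-1/2}D\rightsquigarrow N(0,I_d)$, where $D=-J(\tilde\theta-\theta_t)/(1-\alpha)$. Theorem~\ref{thm:rep} and Condition~\ref{c:scale} give
\begin{gather*}
D=\sum_i\zeta_i+P_n\psi+o_P\big(\sqrt{v+1/n}\big),\\
n\var_0(\zeta_1)=P\{(w-1/n)_+\xi\xi^\top\}=V+O_P(s^2/n)=V+o_P(v).
\end{gather*}
Given $Z_1$, the norm $\|V^{-1/2}\zeta_1\|$ is at most $wz$, and $n$ times its second moment is at most $wz^2$. If $nw\ge2$, the norm is at least $wz/2$ when $\delta_1^*=1$, which has probability $1/(nw)$. Hence
\[
\tfrac14\ell(2\eta)-\frac{s^2}{2nv}\le n\E_0\big\{\|V^{-1/2}\zeta_1\|^2\,\I(\|V^{-1/2}\zeta_1\|>\eta)\big\}\le\ell(\eta).
\]
Since $s^2/(nv)=O_P(r/n)$, statement \eqref{L} is equivalent to Lindeberg's condition for $V^{-1/2}\zeta_i$.

Assume \eqref{F}. Then $V^{-1/2}D=\sum_iV^{-1/2}\zeta_i+o_P(1)$, so \eqref{N} and \eqref{L} are equivalent.

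Assume \eqref{L} instead, and put $W=V+\Sigma/n$. The vectors $W^{-1/2}\zeta_i$ and $W^{-1/2}\psi(Z_i)/n$ are uncorrelated. Their norms are at most $\|V^{-1/2}\zeta_i\|$ and $\|\Sigma^{-1/2}\psi(Z_i)\|/\sqrt n$. Both arrays therefore satisfy Lindeberg's condition, and so does their sum, whose total variance tends to $I_d$. This proves $W^{-1/2}D\rightsquigarrow N(0,I_d)$. If \eqref{N} holds as well, let $u$ be a unit eigenvector of $V$ for $v$. Then $u^\top D/\sqrt v$ and $u^\top D/\sqrt{u^\top Wu}$ both converge to $N(0,1)$. This forces $u^\top Wu/v\to1$ in probability, which is \eqref{F}. \qed

\section{Proof of Corollary~\ref{cor:nondeg}}

If $1/(rv)=O_P(1)$, then Condition~\ref{c:scale} and \eqref{F} follow from Condition~\ref{c:pilot}, and Theorem~\ref{thm:clt} gives the equivalence. If $\|g\|\le O_P(1)\|x\|$, then also $\|\xi\|\le O_P(1)\|x\|$. In that case \eqref{eq:weight} gives $\sup wz=O_P(\varepsilon\sqrt r)=o_P(1)$, and \eqref{L} follows. For any $g$,
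\[
\eta^2\ell(\eta)\le P(w^3z^4)\le(m\varepsilon)^3s^4/v^2=o_P(r_0^{3/2}/r),
\]
which proves \eqref{L} when $r_0^3=O(r^2)$.

It remains to treat a fixed $g$. For every $g$ and every $u$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:lower}
r\,u^\top Vu\ge\|u^\top\xi\|_1^2 .
\end{equation}
If $g$ is fixed, then $P(T)=o_P(1)$ implies that, in probability, $B\to B_\infty=\{P(gg^\top)\}^{-1}P(g\psi^\top)$ and $\xi\to\xi_\infty=\psi-B_\infty^\top g$ in $L^1(P)$. If $u^\top\xi_\infty=0$ almost surely for some $u\ne0$, then $u^\top R=0$ almost surely and $V$ is singular. Otherwise $\min_{\|u\|=1}\|u^\top\xi_\infty\|_1>0$, and \eqref{eq:lower} gives $1/(rv)=O_P(1)$. \qed

\section{Proofs of Lemma~\ref{lem:score} and Corollary~\ref{cor:logit}}

\begin{proof}[Proof of Lemma~\ref{lem:score}]
Let $f=\psi-\psi_{\hat\theta}$, so that $\|f\|\le L_1\Delta\|x\|^2$. Since $\psi_{\hat\theta}$ is part of $g$, we have $R=(f-B_1^\top g)\I_S$ with $B_1=G^{-1}P(gf^\top\I_S)=O_P(\Delta)$. The first claim follows from $\|g\|\le(2+L_0)\|x\|$.

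For the second claim we may suppose $\Delta>0$. Put $u_2=(\theta_t-\hat\theta)/\Delta$. By \eqref{eq:taylor}, together with $\|g-g_{\theta_t}\|_1=o_P(1)$ and $P(\|X\|^2\I_T)=o_P(1)$,
\[
\big\|\xi/\Delta-\{\dot\psi u_2-(B_1/\Delta)^\top g_{\theta_t}\}\big\|_1=o_P(1).
\]
The $L^1(P)$ distance from $u_1^\top\dot\psi u_2$ to the span of the coordinates of $g_{\theta_t}$ is continuous and positive on pairs of unit vectors. It is therefore bounded away from zero, and \eqref{eq:lower} completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:logit}]
Let $\theta$ have a nonzero slope and put $p=1/\{1+\exp(-x^\top\theta)\}$. Then $\psi_\theta=\{p-(y+1)/2\}x$ and $\ddot\phi(yx^\top\theta)=p(1-p)$. Suppose that, almost surely,
\begin{equation}\label{eq:indep}
p(1-p)(u_1^\top x)(u_2^\top x)=\beta_0+\beta_1y+\{p-(y+1)/2\}\gamma^\top x .
\end{equation}
The identity then holds for both labels on a set of covariates of positive Lebesgue measure, and so everywhere by analyticity. Comparing the two labels gives $\gamma^\top x\equiv2\beta_1$, so the right side equals $\beta_0-\beta_1+2\beta_1p$. Along a line on which $x^\top\theta\to\pm\infty$, the left side tends to zero. Hence $\beta_0=\beta_1=0$, $\gamma=0$, and one of $u_1,u_2$ vanishes. Both parts of Lemma~\ref{lem:score} therefore apply.

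With probability tending to one, $\|\hat\theta\|\le K:=\|\theta_t\|+1$. On this event $1/\Pi\le\|A^{-1}\|(1+e^{K\|x\|})$, and $e^{K\|X\|}$ has moments of all orders. Lemma~\ref{lem:score} now gives
\[
s=O_P(\Delta),\qquad \Delta^2=O_P(rv),\qquad \tr(V)=O_P(\Delta^2/r),\qquad P(w^3z^4)=O_P(1/r).
\]
So $v$ has exact order $1/(rr_0)$ in probability, and \eqref{L} holds. On the same event $P(T)\le P(\|X\|\ge cK^{-1}\log r)$, which decays faster than any power of $r$. Thus $\tau=o_P(1/r)$, and Condition~\ref{c:scale} holds. Finally, \eqref{F} is equivalent to $rr_0/n\to0$. Apply Theorem~\ref{thm:clt}.
\end{proof}

\section{Verification of the examples}\label{s:ex}

\emph{Common assumptions.} Take the open parameter set of CDY to be the unit ball around $\theta_t$. The model is correctly specified, $\|X\|$ has four moments, and $P(XX^\top)$ is positive definite. The first three derivatives of $\phi$ are bounded, and the first two never vanish. These facts give their Conditions~1--3.

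Next consider the pilot. On $\Theta$, the Hessian of the pilot risk dominates $P_0\{XX^\top\inf_{\theta\in\Theta}\ddot\phi(X^\top\theta)\}$, whose mean is positive definite. By Chebyshev's inequality, this matrix dominates $c_0I_2$, for some $c_0>0$, outside an event of probability $O(1/r_0)$. Strong convexity then gives $\Delta\le2\|P_0\psi\|/c_0$, while $\Delta\le1/2$ always. Hence $\E\Delta^2=O(1/r_0)$, which is their Condition~7(i). With probability tending to one, $\hat\theta$ is interior to $\Theta$, and then $\|P_0\psi\|\le L_1\Delta P_0\|X\|^2$. The central limit theorem for $P_0\psi$ gives $r_0^{-1/2}=O_P(\Delta)$.

The rates $r_0/r\to0$ and $r\log^2(n)/n\to0$ are clear. The rest of their Condition~7 consists of the bounds on $\|g\|_4$ and $\|G^{-1}\|$ together with
\begin{equation}\label{eq:check}
\frac rn\E\max_{i\le n}\|X_i\|\to0,\qquad \sqrt{r_0}|\dot\phi(C)|\to\infty,\qquad
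\sqrt r\,P\{(\|X\|^2+\|g\|^2)\I_T\}=o_P(1).
\end{equation}

\emph{Example~\ref{ex:one}.} Here $\|g\|\le3\|x\|$. The first quantity in \eqref{eq:check} is $O(\sqrt{\log n}/r_0)$, the second has order $r_0^{1/4}$, and the third decays faster than any power of $r_0$, uniformly in $\hat\theta\in\Theta$. The argument after \eqref{eq:indep}, with $u_1=0$, shows that $P(g_\theta g_\theta^\top)$ is positive definite for each $\theta\in\Theta$. By compactness this holds uniformly, so $\|G^{-1}\|$ is eventually bounded. Corollary~\ref{cor:logit} applies, and $rr_0/n=1$. Thus \eqref{N} fails.

\emph{Example~\ref{ex:two}.} Write $a=a_k$. We have $\|X\|\le3\|g\|$ and $Pe^{4U/3}\le1+\sum_ja_j^{-2}<\infty$. The set $S$ contains both points with $U=0$, so $\|G^{-1}\|$ is bounded. With probability tending to one, $(1+t_k)\Delta<1$. We work on this event, on which $T=\{U>t_k\}$ up to a null set. The three quantities in \eqref{eq:check} are then $O(rn^{-3/4})$, of order $a$, and $O(\sqrt r\,a_{k+1}^{-10})=O(a^{-11/2})$, respectively. So all hypotheses of CDY hold.

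Suppose that $u^\top\psi=\beta_0+\beta_1Ye^{U/3}$ almost surely. Taking $Y=1$ and $U=t_j\to\infty$ gives $\beta_0=\beta_1=0$, and hence $u=0$. By the proof of Corollary~\ref{cor:nondeg}, $1/(rv)=O_P(1)$. It therefore suffices to disprove \eqref{L}.

The normalizer $m$ converges in probability to a positive constant, and $B\to B_\infty$. The coefficient of $Ye^{U/3}$ in the first coordinate of $B_\infty^\top g$ is $P\{\dot\phi(YU)e^{U/3}\}/\var(Ye^{U/3})\neq0$. So, with probability tending to one and up to constant factors,
\[
w\lesssim\frac{a_j^{12}}{rt_j},\qquad \|\xi\|\lesssim a_j^4\qquad\text{on }\{U=t_j\},\ j\le k,
\]
and both orders are attained on $E=\{U=t_k,Y=1\}$, where $P(E)\asymp a^{-18}$. Consequently
\[
\tr(V)\lesssim\frac1r\Big(1+\sum_{j\le k}\frac{a_j^2}{t_j}\Big)\asymp\frac{a^2}{rt_k}\asymp P(w\|\xi\|^2\I_E).
\]
Since $z\ge\|\xi\|/\sqrt{\tr(V)}$, we obtain $P(wz^2\I_E)\gtrsim1$. On $E$ we also have $wz\gtrsim a^{15}/\sqrt{rt_k}=\sqrt{a/t_k}\to\infty$. Thus \eqref{L} fails, and by Corollary~\ref{cor:nondeg} so does \eqref{N}. \qed

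\end{document}
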